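# Sharp Transient Bounds and Control Peaking in Multivariable Least-Squares MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract**—The worst-case tracking error and control amplitude of the multivariable least-squares model-reference adaptive controller (LS-MRAC) of Hsu, Costa, Lizarralde and Peixoto are determined up to constant factors. They are given as functions of time, of the adaptation gain $\gamma$ and of the initial covariance $\rho I$, $\rho\ge1$. The plant is noise-free, minimum phase and of uniform relative degree one, and $\gamma$ exceeds the known stability bound by a fixed margin. The worst case is taken over a fixed, sufficiently large ball of references, initial parameters and initial states reachable from rest. If the high-frequency gain is upper triangular, then after the initial transient the error is of order $(\gamma\rho)^{-1/3}$ and the control is of order one. Otherwise the error is of order $\rho^{-1/3}$, however large $\gamma$ is, and the control is of order $\gamma$. Sufficiently separated channel gains recover the first pair of orders for every plant in the class. If all initial states in the ball are allowed, large gains do not make the worst-case error small, but a short extension of the regressor restores the upper bounds.

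**Index Terms**—Adaptive control, multivariable systems, least squares, transient performance, peaking, bursting.

## I. Introduction

The transient response of model-reference adaptive control (MRAC) has been improved in several ways, including switched high-gain feedback [1], fast adaptation with a filtered control [2] and closed-loop reference models [3]. For any such design one needs to know both the accuracy that a large gain provides and the control amplitude that it demands.

Hsu, Costa, Lizarralde and Peixoto [4] recently proposed a direct least-squares MRAC for multivariable (MIMO) plants. It combines the SDU parametrization of [5] with Costa's use of Monopoli's multiplier [6], [7]. They prove global stability and an $\mathcal L_2$ error bound that decreases with the adaptation gain $\gamma$. For an initial covariance $R(0)\ge c\gamma I$, they also state a pointwise residual error of order $\gamma^{-1/2}$. To our knowledge, neither a lower bound on the error nor a gain-independent bound on the control is available for this algorithm.

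The control law of [4] contains an error feedback proportional to $\gamma$, to which the fast response is tentatively attributed. This paper asks whether that feedback is always stabilizing, and what a larger $\gamma$ does to the peaks of the error and of the control.

The answer depends on the high-frequency gain $K_p$. The SDU parametrization is redundant, so a whole affine space of parameters matches the reference model. Unless $K_p$ is upper triangular, the feedback is destabilizing on part of this space. The error is then released in bursts, which a larger $\gamma$ makes shorter but not lower.

Three results are obtained for the noise-free, relative degree one setting of [4], with $R(0)=\rho I$ and $\rho\ge1$.

1. Over a sufficiently large ball of data whose initial states are reachable from rest, the worst-case error and control have matching upper and lower bounds at every time (Theorem 2). For $\rho=\gamma$ the residual error is of order $\gamma^{-2/3}$ if $K_p$ is upper triangular, and $\gamma^{-1/3}$ otherwise. In the second case the estimate $\gamma^{-1/2}$ fails even for one fixed reference and zero initial states (Corollary 1).
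2. Sufficiently separated channel gains give the better order for every plant in the class. From rest, the control is then bounded independently of all gains (Theorem 1).
3. For general initial states, large gains do not make the worst-case error small. Adding $\nu$ known signals to the regressor, where $\nu$ is the observability index, restores the upper bounds (Theorem 3).

Several ingredients are classical. Bursting under deficient excitation was described by Anderson [8]. The instability argument uses a Chetaev function [9]. Separated diagonal gains go back to Fisher and Fuller [10], [11], who used them to stabilize a constant matrix. Treating initial conditions as unknown parameters is familiar from adaptive observers [12]. The Lyapunov function and the interpolation between $\mathcal L_2$ and $\mathcal L_\infty$ are taken from [4].

Section II states the problem. Section III develops the design with separated gains, and Section IV gives the lower bounds and the characterization. Section V contains examples.

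## II. Multivariable LS-MRAC

Consider an $m\times m$ plant, in a minimal realization, and a reference model

$$y=P(s)u,\qquad \dot y_m=-ay_m+r,\qquad a>0. \tag{1}$$

The reference $r$ is bounded and piecewise continuous, and the tracking error is $e_0=y-y_m$. The assumptions are those of [4]:

1. the observability index $\nu$ is known;
2. the relative degree is uniformly one, with $K_p=\lim_{s\to\infty}sP(s)$;
3. the plant is minimum phase;
4. the leading principal minors of $K_p$ are nonzero and have known signs.

Write $K_p=L_pD_pU_p$, with $L_p$ unit lower triangular, $D_p=\operatorname{diag}\{d_i\}$ and $U_p$ unit upper triangular. The matrix $\Sigma=\operatorname{sign}(D_p)$ is known. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\iota_j$ for the $j$th unit vector.

Let $v_1,v_2$ collect the usual filters $\dot v_{1,i}=\Lambda v_{1,i}+b_0u_i$ and $\dot v_{2,i}=\Lambda v_{2,i}+b_0y_i$. Here $\Lambda$ is Hurwitz of order $\nu-1$ and $(\Lambda,b_0)$ is controllable. Put $\omega=(v_1,v_2,y,r)$, and let $X$ be the state of the plant and these filters.

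We use the standard matching result [13], [4]. There is a matrix $\theta^*$ such that, with $\tilde u=u-\theta^{*T}\omega$,

$$\dot X=A_cX+B_c(r+K_p\tilde u),\qquad y=C_cX,\qquad \omega=C_\omega X+Jr, \tag{2}$$

where $A_c$ is Hurwitz and $C_c(sI-A_c)^{-1}B_c=I/(s+a)$. The matrix $J=[0\ \ 0\ \ 0\ \ I]^T$ satisfies $J^TC_\omega=0$ and $\theta^{*T}J=K_p^{-1}$.

### A. Control and update laws

Table I gives the algorithm, with one adaptation gain for each channel.

**Table I. The algorithm, for $i=1,\dots,m$.**

| Element | Equations |
|---|---|
| Filters | $\dot\xi=-a\xi+\omega,\quad \dot w=-aw+u$ |
| Regressors | $\Omega_i=(\omega,u_{i+1},\dots,u_m),\quad \Xi_i=(\xi,w_{i+1},\dots,w_m)$ |
| Control | $u_i=\Omega_i^T\Theta_i+\Xi_i^T\dot\Theta_i$ |
| Parameters | $\dot\Theta_i=-\gamma_iR_i\Xi_i(\Sigma e_0)_i$ |
| Covariances | $\dot R_i=-\mu R_i\Xi_i\Xi_i^TR_i,\quad R_i(0)=\rho I$ |

The LS-MRAC has $\mu=1$ and $\rho\ge1$. Its constant-gain version, the M-MRAC, has $\mu=0$ and $\rho=1$. The lemmas and theorems below cover both. Throughout,

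$$\gamma_1\ge\dots\ge\gamma_m=\gamma\ge\gamma_0>\tfrac12\max_i|d_i|^{-1},\qquad g=\gamma\rho, \tag{3}$$

with $\gamma_0$ fixed. The design of [4] uses a *common gain*, $\gamma_i=\gamma$.

The difference $w_i-\Xi_i^T\Theta_i$ is annihilated by $s+a$. The filters are always initialized so that it vanishes, as it does for zero filter states. Thus

$$w_i=\Xi_i^T\Theta_i\qquad\text{for all }t\ge0. \tag{4}$$

### B. Error equations

The vector $\mathcal X=(X,\xi,w,y_m)$ is the state of a linear system with inputs $u$ and $r$. Introduce the linear coordinates

$$z=w-\theta^{*T}\xi,\qquad x=(X-B_cK_pz,\ \xi,\ y_m).$$

From (2),

$$\dot x=Fx+Gr+G_zz,\qquad \dot z=-az+\tilde u. \tag{5}$$

The matrix $F$ is block triangular with diagonal blocks $A_c,-aI,-aI$, so it is Hurwitz. The $\xi$-block of $G$ is $J$.

Call $\mathcal X(0)$ *consistent* if it is reachable from zero in this linear system. By (2) and (5), a consistent initial state gives

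$$e_0=K_pz\qquad\text{for all }t\ge0. \tag{6}$$

This is the error equation used in [4]. Every state of a loop that started at rest is consistent, so the case of switching on the adaptation in such a loop is included. By (5), every state $(x,z)=(Gb,z)$ with $b,z\in\mathbb R^m$ is also consistent.

Let $\Xi=\operatorname{diag}\{\Xi_i\}$. The identity in $(\xi,w)$

$$\Xi^T\Theta=(U\theta^{*T}+W)\xi+(I-U)w \tag{7}$$

defines an affine bijection between $\Theta$ and pairs $(U,W)$ with $U$ unit upper triangular. Every pair $(U,0)$ matches the reference model. Define

$$q_i=\Xi_i^TR_i\Xi_i,\qquad p_i=\gamma_iq_i(\Sigma e_0)_i,$$

so that $u_i=\Omega_i^T\Theta_i-p_i$. Equation (4) and its derivative become

$$Uz=W\xi,\qquad U\dot z=W\dot\xi-p. \tag{8}$$

Let $\Theta^*$ correspond to $(U_p,0)$, and put $\tilde\Theta=\Theta-\Theta^*$ and $\Upsilon=U_pz$. For consistent states,

$$\Upsilon_i=\Xi_i^T\tilde\Theta_i,\qquad \Sigma e_0=A\Upsilon,\qquad A=\Sigma L_pD_p. \tag{9}$$

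The matrix $A$ is lower triangular, with $A_{ii}=|d_i|$. It is diagonal exactly when $K_p$ is upper triangular.

### C. Transient envelopes

Fix $B>0$. The *data* are triples $(\mathcal X(0),\Theta(0),r)$ that satisfy (4) and

$$|\mathcal X(0)|\le B,\qquad|\Theta(0)|\le B,\qquad\|r\|_\infty\le B.$$

They are assumed consistent until Section IV-C. The quantities of interest are

$$\mathcal E(t)=\sup_{\text{data}}\ \sup_{\tau\ge t}|e_0(\tau)|,\qquad \mathcal U(t)=\sup_{\text{data}}\ \sup_{\tau\ge t}|u(\tau)|.$$

They will be expressed through

$$\Phi_h(t)=(1+ht)^{-1/2}+h^{-1/3}. \tag{10}$$

The positive constants $c,C$ may depend on the plant, $a$, the filters, $B$ and $\gamma_0$. They never depend on the gains $\gamma_i,\rho$, on time or on the particular data. The notation $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$.

## III. Design Procedure

### A. Preliminary bounds

The first lemma is the Lyapunov argument of [4], applied one channel at a time.

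**Lemma 1.** The solution exists for all $t\ge0$, and $e_0(t)\to0$. With $V_i=\tilde\Theta_i^TR_i^{-1}\tilde\Theta_i$,

$$V_i\le C/\rho,\qquad \int_0^\infty|z|^2dt\le C/g, \tag{11}$$

$$|\Theta|+|x|+|\omega|+|\dot\xi|\le C,\qquad |\Xi_i|+|z|\le C|\xi|,\qquad |u|\le C(1+|p|). \tag{12}$$

*Proof.* We have $R_i^{-1}=I/\rho+\mu\int_0^t\Xi_i\Xi_i^Td\tau$. By (3), (9) and Young's inequality,

$$\frac{\dot V_i}{\gamma_i}=-2\Upsilon_i(A\Upsilon)_i+\frac{\mu}{\gamma_i}\Upsilon_i^2\le-c\Upsilon_i^2+C\sum_{j<i}\Upsilon_j^2 .$$

Since $\gamma_j\ge\gamma_i$ for $j<i$, induction on $i$ gives

$$V_i(t)/\gamma_i+c\int_0^t\Upsilon_i^2d\tau\le C/(\gamma_i\rho).$$

This proves (11) and $|\Theta|\le C$. The Hurwitz system (5) then gives $|x|\le C$.

Solving (4) for $w_m,\dots,w_1$ in turn gives $|w|\le C|\xi|$. This bounds $\Xi_i$, $z$, $X$, $\omega$ and $\dot\xi$ as stated. Solving for $u_m,\dots,u_1$ gives the bound on $u$.

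All states are bounded, so the solution is global. For fixed gains $\dot z$ is bounded, and Barbalat's lemma gives $e_0\to0$. ∎

The next lemma gives a pointwise error bound that comes from the covariance alone.

**Lemma 2.** For all $t\ge0$,

$$\operatorname{tr}(WR_m^{-1}W^T)\le C/\rho, \tag{13}$$

$$q_m\le\dots\le q_1\le C\rho\,\Phi_\rho^2,\qquad |z|\le C\Phi_\rho. \tag{14}$$

*Proof.* From (7),

$$W(t)\xi(\tau)=\Xi^T(\tau)\tilde\Theta(t)+(U(t)-U_p)z(\tau).$$

The left side of (13) equals $|W(t)|^2/\rho+\mu\int_0^t|W(t)\xi(\tau)|^2d\tau$, so (13) follows from (11). The Cauchy–Schwarz inequality and $Uz=W\xi$ then give

$$|z|^2\le Cq_m/\rho. \tag{15}$$

Next, use

$$q_i=\max\Big\{(b^T\Xi_i(t))^2:\ |b|^2/\rho+\mu\int_0^t(b^T\Xi_i)^2d\tau\le1\Big\}. \tag{16}$$

Since $\Xi_{i+1}$ is a subvector of $\Xi_i$, we get $q_{i+1}\le q_i$.

For $b$ feasible in (16) with $i=1$, write $b^T\Xi_1=b_1^T\xi+b_2^Tz$, where $|b_1|+|b_2|\le C\sqrt\rho$. By (11), $b_1^TR_m^{-1}b_1\le C$. Together with (15), this yields $q_1\le Cq_m$.

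It remains to bound $q_m$. Always $q_m\le C\rho$, which suffices for the M-MRAC and for $t=0$. For $\mu=1$, $t>0$ and $b$ feasible with $i=m$, the function $f=b^T\xi$ has Lipschitz constant $C\sqrt\rho$, and $\int_0^tf^2\le1$. Averaging over $[t-\tau,t]$ with $\tau=\min\{t,\rho^{-1/3}\}$ gives

$$f(t)^2\le2/\tau+C\rho\tau^2\le C/\tau.$$

Hence $q_m\le C\min\{\rho,\ t^{-1}+\rho^{1/3}\}\le C\rho\Phi_\rho^2$. ∎

### B. LS-MRAC with graded gains

To replace $\Phi_\rho$ by $\Phi_g$, the interaction between the feedback terms $p_i$ must be limited. Define

$$\delta=\max_{j<i}|A_{ij}|\frac{\gamma_i}{\gamma_j},\qquad \pi_i=\gamma_iq_i\Upsilon_i,\qquad S_i=1+\sum_{j>i}|\pi_j|+\delta\sum_{j=1}^m|\pi_j|,$$

with $\delta=0$ if $m=1$. The ordering of the $q_i$ in (14) gives

$$|p_i-A_{ii}\pi_i|\le\delta\sum_j|\pi_j|.$$

Since $\dot w_j=\dot\Xi_j^T\Theta_j-p_j$ and $|\dot\Xi_m|\le C$, downward induction gives $|\dot\Xi_i|\le CS_i$. Moreover,

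$$\dot\Upsilon_i=\dot\Xi_i^T\tilde\Theta_i-p_i,\qquad \dot q_i\le2\sqrt{\rho q_i}\,|\dot\Xi_i|,\qquad |\Upsilon_i|\le\sqrt{q_iV_i}\le C\sqrt{q_i/\rho}. \tag{17}$$

In particular, $\dot q_i|\Upsilon_i|\le Cq_iS_i$, with no dependence on $\rho$. Let $\alpha=\min_iA_{ii}$. For a constant $K$ we obtain

$$\frac{d}{dt}|\Upsilon_i|\le-\alpha|\pi_i|+KS_i, \tag{18}$$

$$\frac{d}{dt}|\pi_i|\le\gamma_iq_i\,(-\alpha|\pi_i|+KS_i). \tag{19}$$

Inequality (18) holds almost everywhere. Inequality (19) holds for both one-sided derivatives wherever $\pi_i\ne0$. They lead to the following theorem.

**Theorem 1 (Graded gains).** Consider Table I under (3), with consistent data. There is $\delta_0>0$, independent of the gains, such that $\delta\le\delta_0$ implies

$$|e_0(t)|\le C\Phi_g(t),\qquad |u(t)|\le C\big(1+g^{-1/2}t^{-3/2}\big),\qquad t>0. \tag{20}$$

If also $e_0(0)=0$, then

$$\|e_0\|_\infty\le Cg^{-1/3},\qquad\|u\|_\infty\le C. \tag{21}$$

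The condition $\delta\le\delta_0$ holds if $K_p$ is upper triangular, or if all ratios $\gamma_{i+1}/\gamma_i$ are sufficiently small.

*Proof.* Set $\lambda=1+4K/\alpha$ and $\delta_0=\alpha/(4Km\lambda^m)$.

*Error.* Let $Z=\sum_i\lambda^i|\Upsilon_i|$. Since $K\sum_{i<j}\lambda^i\le\alpha\lambda^j/4$, (18) gives

$$\dot Z\le-\frac\alpha2\sum_j\lambda^j|\pi_j|+Km\lambda^m\le C.$$

Thus $Z(t)\le Z(t')+C\tau$ for $t'\in[t-\tau,t]$. Squaring, averaging and using (11),

$$Z(t)^2\le C/(g\tau)+C\tau^2,\qquad0<\tau\le t.$$

Take $\tau=\min\{t,g^{-1/3}\}$ and recall that $Z\le C$. This proves the error bound in (20). If $e_0(0)=0$, then also $Z(t)\le Ct$, and the error bound in (21) follows.

*Control.* Let $\psi(t)=1+g^{-1/2}t^{-3/2}$. We claim that, for a large constant $M\ge4K/\alpha$,

$$|\pi_i(t)|<M\lambda^{m-i}\psi(t)\qquad\text{for all }i\text{ and all }t>0.$$

This holds for small $t$. Suppose that equality first occurs at time $t$, for the index $i$. Each of the three terms of $KS_i$ is then at most $\alpha|\pi_i|/4$. By (19), the left derivative of $\log|\pi_i|$ is at most $-\alpha\gamma_iq_i/4$.

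On the other hand, (17) gives

$$Mg^{-1/2}t^{-3/2}\le|\pi_i|\le C(\gamma_iq_i)^{3/2}g^{-1/2},$$

so $\gamma_iq_i\ge(M/C)^{2/3}/t$. For large $M$, the left derivative is therefore less than $-3/(2t)\le\dot\psi/\psi$. This is impossible at a first contact, and the claim follows.

If $e_0(0)=0$, repeat the argument with $\psi=1$. Now $\pi(0)=0$, and the left derivative at a first contact would be strictly negative. In both cases (12) gives the bound on $u$. ∎

**Remark 1.** The required separation depends on the plant and on $B$. The schedule $\gamma_i=\gamma(\ln\gamma)^{m-i}$ achieves it for all sufficiently large $\gamma$ without using either.

**Remark 2.** Grading preserves least-squares identification. For $\mu=1$, (13) gives

$$|W(t)|^2\,\lambda_{\min}\Big(\int_0^t\xi\xi^Td\tau\Big)\le C/\rho.$$

Hence $\Theta$ approaches the matching set $\{W=0\}$ whenever this eigenvalue tends to infinity.

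## IV. Convergence Analysis

From now on $B\ge B_0$. The number $B_0$ depends only on the plant, $a$ and the filters, and is chosen so that the ball contains the data constructed below. The symbol $c_0\le1$ denotes a sufficiently small constant, independent of the gains.

By (12), $|Fx+G_zz|\le C|x|$. Gronwall's inequality in (5) gives, for $0\le t-t'\le1$,

$$\Big|\xi(t)-\xi(t')-J\int_{t'}^tr\,d\tau\Big|\le C(t-t')\Big(|x(t')|+\int_{t'}^t|r|\,d\tau\Big). \tag{22}$$

We first show that the error bound in Theorem 1 is sharp.

**Lemma 3.** For all gains satisfying (3) and all $t\ge0$,

$$\mathcal E(t)\ge c\Phi_g(t),\qquad \mathcal U(t)\ge cg\,\mathcal E(t)^3 .$$

*Proof.* Let $|b|=1$. Take $\tilde\Theta_m(0)=Jb$ and $\tilde\Theta_i(0)=0$ for $i<m$. Since $A$ is lower triangular, the first $m-1$ parameter errors remain zero. Also $\Upsilon_m=\xi^T\tilde\Theta_m$ and $|\dot\Theta_m|\le Cg|\xi|^2$.

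Start from rest and apply the step $r=b$ at time $t$. After a further time $\tau=c_0g^{-1/3}$, (22) gives

$$|\xi-\tau Jb|\le C\tau^2,\qquad|\tilde\Theta_m-Jb|\le Cc_0^3.$$

Hence $\Upsilon_m\ge\tau/2$ and $\mathcal E(t)\ge cg^{-1/3}$. This proves the first inequality for $t>c_0$.

For $t\le c_0$, take instead $r=0$ and $x(0)=\ell Gb$, with $\ell=c_0(1+gt)^{-1/2}$ and $z(0)$ given by (8). Then

$$|\xi(t)-\ell Jb|\le Cc_0\ell,\qquad|\tilde\Theta_m(t)-Jb|\le Cg\ell^2t\le Cc_0^2,$$

so $\Upsilon_m(t)\ge\ell/2$. This completes the first inequality.

On $[t,\infty)$ the error has Lipschitz constant $L=C(1+\mathcal U(t))$. As in [4, Lemma 4], for $\tau\ge t$,

$$\frac{|e_0(\tau)|^3}{3L}\le\int_\tau^\infty|e_0|^2dt'\le\frac Cg.$$

Thus $g\mathcal E^3\le C(1+\mathcal U)$. Finally, $\mathcal U\ge c$, because a step $b$ applied at rest with $\Theta=\Theta^*$ produces the initial control $K_p^{-1}b$. ∎

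### A. Unstable matching parameters

Suppose that the gain is common and that $K_p$ is not upper triangular. Then $A_{ij}\ne0$ for some $j<i$. Define a unit upper triangular matrix $U_0$ by $U_pU_0^{-1}=I+k\,\iota_j\iota_i^T$, and let

$$N=-U_0^{-1}\Sigma K_p,\qquad\text{so that}\qquad \operatorname{tr}N=-\operatorname{tr}A-kA_{ij}.$$

Fix $k$ so that this trace is positive. Then $N$ has an eigenvalue $\lambda_+$ with positive real part.

Choose $\beta\in(0,\operatorname{Re}\lambda_+)$ such that no two eigenvalues of $N-\beta I$, possibly equal, sum to zero. There is then a symmetric $H$ with

$$N^TH+HN=2\beta H+I. \tag{23}$$

An eigenvector $v$ for $\lambda_+$ satisfies $2(\operatorname{Re}\lambda_+-\beta)v^*Hv=|v|^2$. We may therefore fix a real vector $z_+$ with $z_+^THz_+=1$.

Finally, set $b=K_p\iota_1/|K_p\iota_1|$ and $\xi_0=Jb$. Entries $2,\dots,m$ of $\theta^{*T}\xi_0=K_p^{-1}b$ vanish.

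The next lemma shows that, near $U_0$, the error can grow to a fixed fraction of the regressor before adaptation stops it. The fraction does not depend on the gains.

**Lemma 4.** There are $\eta,\sigma\in(0,1)$, independent of the gains, with the following property. Let

$$\ell>0,\qquad\kappa=g\ell^2,\qquad\kappa\ell\ge1/\eta,\qquad0<\varepsilon<\sigma\ell,\qquad d\in\{0,\varepsilon z_+\}.$$

Suppose that $U(t_0)=U_0$ and $z(t_0)+d=\varepsilon z_+$, and that on $[t_0,t_1]$

$$|\xi-\ell\xi_0|\le\eta\ell,\qquad \rho\int_0^t|\Xi_1|^2d\tau\le\eta,\qquad |U_0^{-1}W(t_0)\dot\xi-\kappa Nd|\le\eta\kappa\varepsilon. \tag{24}$$

Then $\chi=[(z+d)^TH(z+d)]^{1/2}$ is well defined and satisfies $\dot\chi\ge\beta\kappa\chi$ until either $t=t_1$ or $\chi=\sigma\ell$.

*Proof.* Put $\zeta=z+d$ and $\Delta=|\Theta-\Theta(t_0)|$. Let $\sigma=\eta/M$, with $M\ge1$ to be chosen. The constants in this proof do not depend on $M$ or $\eta$. Consider an interval starting at $t_0$ on which

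$$\varepsilon/2\le\chi\le\sigma\ell,\qquad \ell\Delta+|z|\le M\chi. \tag{25}$$

There $\Delta\le\eta$, $|z|\le\eta\ell$ and $\varepsilon+\chi+|z|\le C|\zeta|$.

Since $w=\theta^{*T}\xi+z$, the choice of $\xi_0$ gives $|w_j|\le C\eta\ell$ for $j\ge2$. By (24), $\rho I/(1+\eta)\le R_i\le\rho I$. Hence $|\gamma q_i-\kappa|\le C\eta\kappa$ for every $i$. Also $|U^{-1}-U_0^{-1}|\le C\eta$, so

$$|U^{-1}p+\kappa Nz|\le C\eta\kappa|\zeta|.$$

Next, (24) implies $|W(t_0)\dot\xi|\le C\kappa\varepsilon$, while

$$|(W-W(t_0))\dot\xi|\le C\Delta\le CM\chi/\ell\le CM\eta\kappa|\zeta|.$$

Substituting these estimates and (24) into (8) yields

$$|\dot\zeta-\kappa N\zeta|\le CM\eta\kappa|\zeta|.$$

By (23), there is a constant $\eta_0\in(0,1)$ such that $M\eta\le\eta_0$ implies

$$\frac d{dt}\chi^2\ge\kappa\Big(2\beta\chi^2+\tfrac12|\zeta|^2\Big),\qquad\text{hence}\qquad\dot\chi\ge\beta\kappa\chi+c\kappa|\zeta|.$$

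The update law gives $\ell|\dot\Theta|\le Cg\ell^2|z|\le C\kappa|\zeta|$. Therefore $\ell|\dot\Theta|+|\dot z|\le C_1\dot\chi$, with $C_1$ independent of $M$ and $\eta$. Integration gives

$$\ell\Delta+|z|\le(|z_+|+C_1)\chi.$$

Choose $M=1+|z_+|+C_1$ and $\eta=\eta_0/M$. All inequalities in (25) are strict at $t_0$. By the estimates above, the only one that can become an equality is $\chi\le\sigma\ell$. ∎

### B. Convergence with a common gain

The main result can now be proved.

**Theorem 2 (Transient characterization).** Consider Table I with a common gain $\gamma\ge\gamma_0$, consistent data and $B\ge B_0$. Uniformly in $\gamma$, $\rho$ and $t\ge0$,

$$\mathcal E(t)\asymp\Phi_h(t),\qquad \mathcal U(t)\asymp\gamma\rho\,\Phi_h(t)^3, \tag{26}$$

where

$$h=\begin{cases}\gamma\rho&\text{if }K_p\text{ is upper triangular},\\ \rho&\text{otherwise.}\end{cases}$$

*Proof. Upper bounds.* For every plant, Lemmas 1 and 2 give $|e_0|\le C\Phi_\rho$ and

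$$|u|\le C(1+\gamma q_1|z|)\le Cg\Phi_\rho^3.$$

In particular, $|u|\le Cg$. If $K_p$ is upper triangular, Theorem 1 applies with $\delta=0$. It gives $|e_0|\le C\Phi_g$ and

$$|u|\le C\min\{g,\ 1+g^{-1/2}t^{-3/2}\}\le Cg\Phi_g^3.$$

*Lower bounds.* By Lemma 3, it remains to prove $\mathcal E(T)\ge c\Phi_\rho(T)$ when $K_p$ is not upper triangular. On a bounded range of $\gamma$ this also follows from Lemma 3, since then $\Phi_g\asymp\Phi_\rho$. We may therefore fix $\eta,\sigma$ from Lemma 4, then choose $c_0$ small, and finally assume that $\gamma$ is large.

*Step 1: a burst after any time $T$.* Choose a unit vector $b'\perp b$. Start from rest with

$$U(0)=U_0,\qquad W(0)=U_0Nz_+(Jb')^T.$$

Let $\ell=c_0\rho^{-1/3}$ and $t_0=T+\ell$, and apply

$$r(t)=b\,\mathbf 1_{t\ge T}+f(t)\,b',\qquad f(t)=f_0\mathbf 1_{t\ge t_0},\qquad0<f_0\le1. \tag{27}$$

The signal $(Jb')^T\xi$ is the response of $1/(s+a)$ to $f$. Hence $W(0)\xi=0$ up to $t_0$. By (8) and uniqueness, $z=0$ and $\Theta=\Theta(0)$ up to that time.

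Apply Lemma 4 with $t_1=t_0+\eta\ell/4$, $\varepsilon=f_0/\kappa$ and $d=\varepsilon z_+$. On $[t_0,t_1]$, (22) and (12) give

$$|\xi-\ell\xi_0|\le\eta\ell/2+C\ell^2,\qquad\rho\int_0^t|\Xi_1|^2d\tau\le Cc_0^3.$$

Furthermore,

$$U_0^{-1}W(t_0)\dot\xi=\exp(-a(t-t_0))\,\kappa Nd,$$

which differs from $\kappa Nd$ by at most $C\ell\kappa\varepsilon$. Thus (24) holds for small $c_0$.

Since $\kappa\ell=c_0^3\gamma$, the remaining hypotheses hold for large $\gamma$, and so does

$$f_0\exp(\beta\eta\kappa\ell/4)>\sigma\kappa\ell.$$

Consequently $\chi$ reaches $\sigma\ell$ before $t_1$. At that time $|z|\ge c\ell-C/\kappa$. For all $\gamma$ above a threshold $\bar\gamma(f_0)$ that is independent of $\rho$ and $T$,

$$\max_{[T+\ell,\,T+2\ell]}|e_0|\ge c\rho^{-1/3}, \tag{28}$$

where $c$ does not depend on $f_0$. Taking $f_0=1$ proves the lower bound for $T>c_0\rho^{-1/3}$.

*Step 2: the initial transient.* Let $T\le c_0\rho^{-1/3}$ and $\ell=c_0(1+\rho T)^{-1/2}$. Then $\ell\asymp\Phi_\rho(T)$ and $\kappa\ell\ge c_0^3\gamma/3$. For $0\le\varepsilon\le\sigma\ell/2$, take $r=0$ and

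$$x(0)=\ell Gb,\qquad z(0)=\varepsilon z_+,\qquad U(0)=U_0,\qquad W(0)=\frac\varepsilon\ell\,U_0z_+\xi_0^T.$$

These data are consistent and satisfy (4). With $d=0$, the three left sides in (24) are at most $Cc_0\ell$, $Cc_0^2$ and $C\varepsilon/\ell$ on $[0,T]$. Lemma 4 therefore applies for all these $\varepsilon>0$, once $c_0$ is small and $\gamma$ is large.

The quantity $\max_{[0,T]}z^THz$ is continuous in $\varepsilon$. It vanishes at $\varepsilon=0$ and is at least $\varepsilon^2$. It thus equals $(\sigma\ell/2)^2$ for some $\varepsilon\in(0,\sigma\ell/2]$. For this value, $\chi$ never reaches $\sigma\ell$, so it increases throughout $[0,T]$. Hence $\chi(T)=\sigma\ell/2$ and $|e_0(T)|\ge c\Phi_\rho(T)$. ∎

Table II lists the resulting orders.

**Table II. Worst-case orders at a fixed $t>0$ as $\gamma\to\infty$, for consistent data and $B\ge B_0$.**

| Algorithm | Gains | $K_p$ | $\mathcal E(t)$ | $\mathcal U(t)$ |
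|---|---|---|---|---|
| LS-MRAC, $\rho=\gamma$ | common | upper triangular | $\gamma^{-2/3}$ | $1$ |
| LS-MRAC, $\rho=\gamma$ | common | any other | $\gamma^{-1/3}$ | $\gamma$ |
| LS-MRAC, $\rho=\gamma$ | graded | any | $\gamma^{-2/3}$ | $1$ |
| M-MRAC | common | upper triangular | $\gamma^{-1/3}$ | $1$ |
| M-MRAC | common | any other | $1$ | $\gamma$ |
| M-MRAC | graded | any | $\gamma^{-1/3}$ | $1$ |

The reference (27) does not depend on $\gamma$, but it does depend on $\rho$. For $\rho=\gamma$ this dependence can be removed as well.

**Corollary 1.** Consider the LS-MRAC with a common gain and $\rho=\gamma$. Suppose that $K_p$ is not upper triangular, and fix $T\ge0$. There are an initial parameter and a bounded piecewise continuous reference, both independent of $\gamma$, such that the response from zero initial states satisfies

$$\limsup_{\gamma\to\infty}\ \gamma^{1/3}\sup_{t\ge T}|e_0(t)|>0 .$$

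*Proof.* Use Step 1, and construct $f$ as a sum of pulses. Given a height $h_n\in(0,1/n]$, choose $\gamma^{(n)}\ge\max\{n,\bar\gamma(h_n)\}$ so large that $\ell_n=c_0(\gamma^{(n)})^{-1/3}$ satisfies $2\ell_n<\ell_{n-1}$, with $\ell_0=1$.

At this gain, (28) holds for the step of height $h_n$. By continuous dependence, it holds with $c/2$ for every $f$ with $|f|\le1$ that lies within some $\epsilon_n>0$ of that step in $\mathcal L_1[0,T+2\ell_n]$.

Choose a continuous pulse $0\le f_n\le h_n$, supported in $[T+\ell_n,T+2\ell_n]$, within $\epsilon_n/2$ of the step in this norm. Require all later heights to be at most $\epsilon_n/2$. Then $f=\sum_nf_n$ is continuous and produces the burst at every gain $\gamma^{(n)}$. ∎

**Remark 3.** Corollary 1 shows that the residual estimate $\mathcal O(\gamma^{-1/2})$ of [4, Theorem 2] does not hold in general. Its derivation bounds $R$ by a constant independent of $\gamma$, although $R(0)\ge c\gamma I$. The stability result of [4], and its $\mathcal L_2$ estimate under (6), are unaffected.

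### C. Arbitrary initial conditions

For an inconsistent initial state, (6) acquires a decaying term. Let the entries of $\varphi(t)\in\mathbb R^\nu$ be a basis of solutions of the scalar differential equation with characteristic polynomial $(s+a)\det(sI-\Lambda)$. These signals are known to the designer. We claim that

$$e_0=K_pz+E\varphi,\qquad|E|\le C|\mathcal X(0)|, \tag{29}$$

for a constant matrix $E$.

Indeed, $e_0-K_pz$ does not depend on the inputs, and it vanishes for reachable initial states. Since the plant is controllable, we may subtract from $\mathcal X(0)$ a reachable state with the same plant component, chosen linearly. With zero plant state and $u=r=0$, every remaining signal is annihilated by $(s+a)\det(sI-\Lambda)$. This proves (29).

The extra term can be stored in the parameters and reappear later.

**Theorem 3.** Allow inconsistent data, and let $B\ge B_0$.

**(a)** For every plant satisfying Assumptions 1–4 and every $T>0$, there are $c_T>0$ and $\gamma_T$ with the following property. For all gains satisfying (3) with $\gamma\ge\gamma_T$, some data give $\sup_{t\ge T}|e_0(t)|\ge c_T$.

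**(b)** Append $\varphi$ to $\xi$ and $\dot\varphi+a\varphi$ to $\omega$, keeping the initialization (4). Then Theorem 1 and the upper bounds of Theorem 2 hold for all data.

*Proof.* **(a)** Take $\Theta(0)=\Theta^*$, $X(0)=B_c\Sigma\iota_m$, and $\xi(0)$, $w(0)$, $y_m(0)$ zero. Then

$$\Sigma e_0=A\Upsilon+\exp(-at)\,\iota_m.$$

The first $m-1$ parameter errors remain zero. Thus $\Sigma e_0=e\,\iota_m$, where $e=A_{mm}\xi^T\tilde\Theta_m+\exp(-at)$.

The vector $\hat x=(X-B_ce_0,\xi,y_m)$ starts at zero. Since $\dot e_0=-ae_0+K_p\tilde u$, it satisfies

$$\dot{\hat x}=F\hat x+Gr+G_zK_p^{-1}e_0.$$

Put $\varepsilon=g^{-1/3}$ and rescale:

$$t=\varepsilon\tau,\qquad\hat x=\varepsilon\bar x,\qquad\xi=\varepsilon\bar\xi,\qquad\tilde\Theta_m=\vartheta/\varepsilon,\qquad R_m=\rho\bar R.$$

Let $n=C_\omega B_c\Sigma\iota_m$, so that $J^Tn=0$ and $\omega=ne+Jr+\mathcal O(\varepsilon|\bar x|)$. With primes denoting $d/d\tau$,

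$$\bar\xi'=\omega-a\varepsilon\bar\xi,\qquad\vartheta'=-\bar R\bar\xi e,\qquad(\bar R^{-1})'=\frac\mu\gamma\bar\xi\bar\xi^T,$$

$$e'=A_{mm}\big(\omega^T\vartheta-\bar\xi^T\bar R\bar\xi\,e\big)-a\varepsilon e. \tag{30}$$

First apply $r=b$, where now $b$ is any unit vector, and write $\vartheta_r=(Jb)^T\vartheta$. As $\gamma\to\infty$, uniformly in $\rho\ge1$, the scaled equations tend to

$$\bar\xi'=ne+Jb,\qquad\vartheta'=-\bar\xi e,\qquad e=1+A_{mm}\bar\xi^T\vartheta,$$

with zero initial values for $\bar\xi$ and $\vartheta$.

While $e>0$, both $\bar\xi$ and $-\vartheta$ are nonnegative combinations of the orthogonal vectors $n$ and $Jb$. For $\tau>0$, the component $\vartheta_r$ is negative and decreasing, and $e\le1+A_{mm}\tau\vartheta_r$. Hence $e$ has a first zero, at which $e'=A_{mm}\vartheta_r<0$. By continuous dependence, for large $\gamma$ the actual solution has a time $t_1\le C\varepsilon<T$ at which

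$$e=0,\qquad|\bar x|+|\vartheta|\le C,\qquad\vartheta_r\le-c.$$

On $[t_1,T)$, use the reference generated by

$$r=-b\,\vartheta^TC_\omega X/\vartheta_r.$$

It makes $\omega^T\vartheta=0$. By (30), $e$ stays zero and $\vartheta$ stays constant. Since $|r|\le C|\hat x|$, we have $|\hat x|\le C\varepsilon\exp(CT)$. In particular, $|r|\le1$ for large $\gamma$.

At time $T$, return to $r=b$. The scaled variables start in a bounded set that depends on $T$ but not on the gains, and $0<\bar R\le I$. They therefore remain bounded, with $\vartheta_r\le-c/2$, on a scaled time interval whose length is independent of the gains. On it, (30) gives

$$e'\le-cA_{mm}/2+C_T(|e|+\varepsilon).$$

Since $e$ starts at zero, $|e|$ reaches a level $c_T>0$ for all large $\gamma$.

**(b)** Extend $\theta^{*T}$ to $[\theta^{*T}\ \ {-K_p^{-1}E}]$, which is bounded uniformly over the data. By (29), the corresponding variable $z$ satisfies (6). With $x$ defined as before, its equation in (5) acquires only the bounded input $-G_zK_p^{-1}E\varphi$. Equations (7)–(9) are unchanged, and so are the proofs of Lemmas 1 and 2, Theorem 1 and the upper bounds in Theorem 2. ∎

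## V. Examples

The following examples are analytical.

*Example 1.* The two plants simulated in [4] have $\Sigma=I$ and

$$K_p=\begin{bmatrix}\cos1&\sin1\\-\frac12\sin1&\frac12\cos1\end{bmatrix},\qquad K_p=\begin{bmatrix}1&2\\-2&1\end{bmatrix}.$$

Both belong to the second case of Theorem 2. Let $k$ be the adaptive coefficient of $u_2$ in $u_1$. Then

$$\operatorname{tr}(U^{-1}K_p)=\operatorname{tr}K_p+k\,(K_p)_{21}.$$

The construction of Section IV-A therefore applies at every matching parameter with $k>3\cot1\approx1.93$ for the visual servoing plant, and with $k>1$ for the third-order plant.

*Example 2.* Bursts also occur with the customary initialization $\Theta(0)=0$. Let

$$P(s)=\frac1{s+a}\begin{bmatrix}1&0\\0&K'\end{bmatrix},\qquad K'=\begin{bmatrix}1&2\\-2&-3\end{bmatrix}.$$

All leading principal minors of $K_p$ equal one, and $\theta^{*T}\omega=K_p^{-1}r$. Use a common gain and start from rest. Apply a unit step in $r_1$ at time $T$, and a unit step in $r_2$ at $t_0=T+c_0\rho^{-1/3}$.

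Rows 2 and 3 of (8), with their update laws, form a subsystem driven by $\xi$. It has $U_0=I$ and $N=-K'$, whose eigenvalues both equal one. With $\beta=1/2$, the matrix $H$ is positive definite, so $z_+$ may point in any direction.

Up to $t_0$, the errors $z_2,z_3$ and the parameters $\Theta_2,\Theta_3$ remain zero. Afterwards, rows 2 and 3 of $W(t_0)\dot\xi$ equal

$$\exp(-a(t-t_0))\,N(K')^{-2}\begin{bmatrix}1\\0\end{bmatrix}.$$

The proofs of Lemma 4 and Step 1 apply to this subsystem, with $\xi_0=J\iota_1$ and $\kappa d=(K')^{-2}[1\ \ 0]^T$. Combining them with the interpolation in Lemma 3 and the upper bounds of Theorem 2, we obtain for all large $\gamma$

$$\|e_0\|_\infty\asymp\rho^{-1/3},\qquad\|u\|_\infty\asymp\gamma.$$

Here the upper bounds also cover the times before $t_0$, when $|\xi|\le C\rho^{-1/3}$ and (12) applies. With graded gains, the same experiment gives $\|e_0\|_\infty\le C(\gamma\rho)^{-1/3}$ and $\|u\|_\infty\le C$.

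## VI. Conclusion

The worst-case transients of the multivariable LS-MRAC and M-MRAC have been determined up to constant factors, for consistent data in a sufficiently large ball. With a common gain and a high-frequency gain that is not upper triangular, the order of the peak error is set by the initial covariance, and the peak control grows in proportion to $\gamma$. Graded gains remove this effect without additional controller states. A regressor extension carries the upper bounds over to arbitrary bounded initial states.

These are worst-case results and do not describe every run. Their constants, and the radius $B_0$, depend on the plant. Measurement noise, unmodeled dynamics and higher relative degree have not been treated, and the first two can be expected to limit the usable gain separation.
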